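# Feynman–Kac Weights for Compositional Diffusion over the Whole Time Horizon: A Sharp Moment Threshold and a Bounded-Weight Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a weighted diffusion samples a product of $K$ pretrained experts with exponents $\beta_k$, do its weights stay under control until the noise is gone? Kim, Ahn and Chertkov showed that the drift parameter $\lambda=1/B$, where $B=\sum_k\beta_k$, bounds the log-weight rate at each fixed time. Their bound is not integrable at the data end, and they left time-uniform control open. We obtain it for linear diffusion models with positive exponents. We find an explicit exponent $q^*(B,\zeta)$, where $\zeta$ is the Langevin strength, that separates two behaviours. For $q<q^*$, the accumulated weight has a $q$th moment bounded over the whole horizon, for all bounded, compactly supported expert densities in every dimension. For $q>q^*$, this fails for the uniform law on a suitable bounded open set. Langevin noise raises the threshold when $B<1$ and lowers it when $B>1$. For $B>2$, no constant Langevin strength guarantees bounded variance. We remove this obstruction with a three-stage schedule in the same family of dynamics, whose weights are bounded on every path, uniformly in time.

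## 1 Introduction

**The problem setting.** Let $p^{(1)},\dots,p^{(K)}$ be the data densities of $K$ linear diffusion models on $\mathbb R^d$, and put $p^{(k)}_r=p^{(k)}*\mathcal N(0,rI)$. Fix exponents $\beta_k>0$ with sum $B$, and define

$$\rho_r=\prod_k\big(p_r^{(k)}\big)^{\beta_k},\qquad Z_r=\int\rho_r . \tag{1}$$

The target is the product of experts $p^{\rm PoE}=\rho_0/Z_0$. It is approached along the product-of-intermediate-experts (PoIE) trajectory $\rho_r/Z_r$ as the noise level $r$ falls from $\infty$ to $0$.

**Overview of existing methods.** The trajectory is due to Du et al. [2], and weighted particle systems that follow it exactly were constructed in [3, 4]. Kim, Ahn and Chertkov [1] compare such systems within a family indexed by a drift knob $\lambda$ and a Langevin strength $\zeta$. For compactly supported experts they prove that $\lambda=1/B$ makes the log-weight rate bounded at every $r>0$.

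Integrated down to noise level $u$, their estimate bounds the normalized weight by $e^{c/u}$. It therefore gives no control as the target is approached. Time-uniform control is the first open problem in [1, Sec. 9.2].

**Overview of derivations.** We bound the accumulated weight directly. On path space, the density of the sampler times the $q$th power of its weight is an exponential of four path integrals. We dominate it by a geometric mean of two Girsanov densities, one for each direction of time. Hölder's inequality then leaves only norms of $\rho_r$ at the two endpoints. A matching lower bound comes from experts with structure at every scale.

**Main results.** Define

$$
q^*(B,\zeta)=\begin{cases}
\dfrac{1+B\zeta^2}{1-B}, & B<1,\\[2mm]
\infty, & B=1,\\[1mm]
\dfrac{B(1-\zeta^2)}{B-1}, & B>1,\ \ \zeta^2\le\frac1{B+1}\quad\text{(weak noise)},\\[2mm]
\dfrac{(1+(B-1)\zeta^2)^2}{4(B-1)\zeta^2}, & B>1,\ \ \frac1{B+1}\le\zeta^2\le\frac1{B-1}\quad\text{(intermediate noise)},\\[2mm]
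1, & B>1,\ \ \zeta^2\ge\frac1{B-1}\quad\text{(strong noise)}.
\end{cases}\tag{2}
$$

For bounded, compactly supported expert densities we prove three results.

1. With $\lambda=1/B$ and $1<q<q^*$, the $q$th moment of the normalized weight is bounded uniformly over all starting and stopping levels (Thm. 6.2). No smoothness is assumed.
2. For every $q>q^*$ there are experts for which this moment is unbounded (Thm. 6.4).
3. For every $B>1$, a piecewise constant choice of $(\lambda,\zeta)$ bounds the normalized weight by a constant, on every path and at every time (Thm. 6.6).

**Limitations.** We work in continuous time with exact scores. Negative exponents and nonlinear base drifts, for which [1] has fixed-time results, are not treated.

## 2 Background: Weighted stochastic differential equations

Paths $(x_r)$ are indexed by the noise level. Generation runs *downward* from a starting level $T$ to a stopping level $u$, where $0<u<T<\infty$. Write $\ell_r=\log\rho_r$ and $s_r=\nabla\ell_r$. In the clock $\tau=-r$, the family of [1] is

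$$
\begin{cases}
dx=\frac{\lambda+\zeta^2}{2}\,s_r(x)\,d\tau+\zeta\,dW, & x_T\sim\rho_T/Z_T,\\[1mm]
d\log w=h^\lambda_r(x)\,d\tau, & h_r^\lambda=\frac\lambda2\big(\Delta\ell_r+|s_r|^2\big)-\partial_r\ell_r .
\end{cases}\tag{3}
$$

The accumulated weight and its normalized version are the path functionals

$$w_{u,T}=\exp\int_u^Th_r^\lambda(x_r)\,dr,\qquad \bar w_{u,T}=\frac{Z_T}{Z_u}\,w_{u,T}.$$

They satisfy $\mathbb E[\bar w_{u,T}f(x_u)]=\int f\rho_u/Z_u$ (Lemma 3.2). For many independent particles, the effective sample size per particle tends to $1/\mathbb E[\bar w_{u,T}^2]$.

## 3 Preliminary lemmas

This section uses only that $\rho_r$ is smooth, positive and integrable for $r>0$, and that $s_r$ grows at most linearly, locally uniformly in $r$. For a continuous path on $[u,T]$, set

$$I=\int_u^T|s_r(x_r)|^2dr,\qquad L=\int_u^T\Delta\ell_r(x_r)\,dr,$$

$$S=\ell_u(x_u)-\ell_T(x_T)+\int_u^T(\partial_r\ell_r)(x_r)\,dr .$$

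### 3.1 Girsanov densities in both directions

For $\zeta>0$, let $\mathbb W$ be the $\sigma$-finite law of Brownian motion with variance $\zeta^2$ per unit time, started from Lebesgue measure. It is invariant under time reversal.

**Lemma 3.1.** For $a,b\in\mathbb R$, define

$$F_a=\exp\Big(aS-\tfrac{\zeta^2}2(aL+a^2I)\Big),\qquad G_b=\exp\Big(-bS-\tfrac{\zeta^2}2(bL+b^2I)\Big).$$

Given $x_T$, the measure $F_a\mathbb W$ is the law of the downward diffusion with drift $a\zeta^2s_r$ and noise $\zeta$. Given $x_u$, the measure $G_b\mathbb W$ is the law of the upward diffusion with drift $b\zeta^2s_r$ and noise $\zeta$.

*Proof.* Apply Itô's formula to $\ell_r(x_r)$ in each direction. The Itô integral $\int s_r\cdot dx$ equals $S-\frac{\zeta^2}2L$ downward and $-S-\frac{\zeta^2}2L$ upward. So $F_a$ and $G_b$ are the Girsanov exponentials of the stated drifts. For drifts of linear growth these exponentials are martingales, by Beneš's criterion [12, Cor. 3.5.16]. ∎

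### 3.2 Time reversal

The next identity is a form of Crooks's relation [10]; see also [1, 4, 6].

**Lemma 3.2.** Let $\lambda\in\mathbb R$ and $\zeta\ge0$. Let $\mathbb E_x^\uparrow$ refer to the upward process with $x_u=x$, drift $\frac{\zeta^2-\lambda}2s_r$ and noise $\zeta$. For every path functional $\Phi\ge0$,

$$Z_T\,\mathbb E[w_{u,T}\Phi]=\int\rho_u(x)\,\mathbb E^\uparrow_x[\Phi]\,dx .$$

*Proof.* By the definitions,

$$\rho_T(x_T)\,w_{u,T}=\rho_u(x_u)\exp\big(\tfrac\lambda2(L+I)-S\big).$$

If $\zeta>0$, the exponential is $G_{1-a}/F_a$ with $a=(\lambda+\zeta^2)/(2\zeta^2)$, and Lemma 3.1 applies. If $\zeta=0$, the chain rule gives $S=\lambda I/2$. The exponential is then $e^{\lambda L/2}$, the Jacobian of the diffeomorphism $x_T\mapsto x_u$, and we change variables. ∎

## 4 Problem setting

### 4.1 Linear diffusion models

A linear diffusion model has marginals $\mu_tX+\sigma_tN$ for $t\in[0,1]$, where $X$ is a data point and $N$ is standard Gaussian. Dividing by $\mu_t$ and setting $r=\sigma_t^2/\mu_t^2$ gives our coordinates, which are the schedule-free coordinates of [1]. The limits $t\downarrow0$ and $t\uparrow1$ become $T\to\infty$ and $u\to0$.

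For a law $p$, let $\xi$ have the posterior law proportional to $e^{-|x-\xi|^2/2r}p(d\xi)$. Tweedie's identities read

$$\nabla\log p_r(x)=\frac{\mathbb E\xi-x}{r},\qquad \Delta\log p_r(x)=\frac{\operatorname{Tr}\operatorname{Cov}\xi}{r^2}-\frac dr. \tag{4}$$

If the centered ball of radius $R_0$ has $p$-mass at least $1/2$, Jensen's inequality gives

$$e^{|\mathbb E\xi-x|^2/2r}\le\Big(\int e^{-|x-\xi|^2/2r}p(d\xi)\Big)^{-1}\le2e^{(|x|+R_0)^2/2r}.$$

The linear growth needed in Sec. 3 therefore holds for arbitrary experts.

### 4.2 Product of intermediate experts

Measure the disagreement of the experts by

$$V_r=\sum_k\beta_k\big|\nabla\log p_r^{(k)}-s_r/B\big|^2\ge0 .$$

Summing the heat equations for $\log p_r^{(k)}$ gives $2\partial_r\ell_r=\Delta\ell_r+|s_r|^2/B+V_r$. This recovers the decomposition of [1]:

$$2h_r^\lambda=\big(\lambda-\tfrac1B\big)|s_r|^2-V_r+(\lambda-1)\Delta\ell_r. \tag{5}$$

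## 5 Main results: Set-up

### 5.1 The weight at $\lambda=1/B$

Put $\mathcal V=\int_u^TV_r(x_r)\,dr\ge0$. For $\lambda=1/B$,

$$\log w_{u,T}=-\tfrac12\big((1-\lambda)L+\mathcal V\big),\qquad \ell_u(x_u)-\ell_T(x_T)=S-\tfrac12(L+\lambda I+\mathcal V). \tag{6}$$

### 5.2 Regularity conditions

**Regularity condition 5.1 (Bounded densities).** Each expert has a density bounded by $M$ and finite moments of all orders, and $Z_0>0$.

**Regularity condition 5.2 (Compact support).** Each expert is supported in the centered ball of radius $R$.

**Lemma 5.3.** (Under RC 5.1.) For all $T_0<\infty$ and $c>0$,

$$\sup_r\|\rho_r\|_\infty\le M^B,\qquad \sup_{r\le T_0}\int\rho_r^{\,c}<\infty,\qquad\inf_{r\le T_0}Z_r>0.$$

If RC 5.2 also holds, then $\rho_u\to\rho_0$ in $L^1$ as $u\to0$.

*Proof.* By the AM–GM inequality, $\rho_r^{1/B}\le\bar p_r:=\sum_k(\beta_k/B)p_r^{(k)}\le M$. For $a\ge1$ we have $\int\bar p_r^{\,a}\le M^{a-1}$. For $0<a<1$, Hölder's inequality gives

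$$\int\bar p_r^{\,a}\le\Big(\int(1+|x|)^j\bar p_r\Big)^a\Big(\int(1+|x|)^{-ja/(1-a)}\Big)^{1-a},$$

which is bounded on $r\le T_0$ when $j$ is large.

As $r\to0$, $\rho_r\to\rho_0$ almost everywhere. By Fatou's lemma, the positive function $Z_r$ is lower semicontinuous on $[0,T_0]$, so its infimum is positive. Under RC 5.2 we have $p_r^{(k)}(x)\le Me^{-(|x|-R)_+^2/2r}$, and dominated convergence gives the last claim. ∎

At high noise we use the compact-support estimate of [1], in integrated form.

**Lemma 5.4.** (Under RC 5.2.) Let $\lambda=1/B$ and $c_R=\frac12(B+|B-1|)R^2$. For $u<U<T$ and $q\ge1$,

$$|\log\bar w_{U,T}|\le c_R/U,$$

$$e^{-(q-1)c_R/U}\,\mathbb E\bar w_{u,U}^q\le\mathbb E\bar w_{u,T}^q\le e^{(q-1)c_R/U}\,\mathbb E\bar w_{u,U}^q .$$

Here $\mathbb E\bar w^q_{u,U}$ refers to the sampler started from $\rho_U/Z_U$.

*Proof.* By Eq. 4, both $V_r$ and $\Delta\ell_r+Bd/r$ lie in $[0,BR^2/r^2]$. Hence $h_r^{1/B}$ has oscillation at most $c_R/r^2$, and $\log\bar w_{U,T}$ lies in a deterministic interval of length $c_R/U$. This interval contains $0$ because $\mathbb E\bar w_{U,T}=1$.

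For the second claim, write $\bar w_{u,T}^q=\bar w_{U,T}^{q-1}\,\bar w_{U,T}\,\bar w_{u,U}^q$ and bound the first factor. Then apply the Markov property and Lemma 3.2. ∎

## 6 Main results: Time-uniform bounds on the weights

Throughout Secs. 6.1 and 6.2, $\lambda=1/B$, the strength $\zeta\ge0$ is constant, and $m=(\lambda+\zeta^2)/2$.

### 6.1 Result 1: $q<q^*$ $\implies$ time-uniform $q$th moment

The key inequality holds for arbitrary experts with a normalizable trajectory.

**Proposition 6.1 (Endpoint inequality).** Suppose $q\ge1$ and $\kappa\in(0,1)$ satisfy

$$\big(m+q(1-\lambda)-\kappa\big)^2\le m^2-\kappa\lambda\zeta^2. \tag{7}$$

Then there is $\varepsilon\in[0,1]$, depending only on $(B,\zeta,q,\kappa)$, such that for all $0<u<T$,

$$Z_T\,\mathbb E\,w_{u,T}^q\le\big\|\rho_T^{1-\kappa}\big\|_{L^{1/\varepsilon}}\,\big\|\rho_u^{\kappa}\big\|_{L^{1/(1-\varepsilon)}}. \tag{8}$$

*Proof.* **Step 1 (extract the endpoints).** Let $\zeta>0$ and set

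$$c_1=\frac m{\zeta^2}-\kappa,\qquad c_2=\frac{m+q(1-\lambda)-\kappa}{\zeta^2},\qquad c_3=\frac{m^2-\kappa\lambda\zeta^2}{\zeta^4}.$$

Note that $c_3=c_1^2+\kappa(1-\kappa)$. By Lemma 3.1, $Z_T\mathbb Ew_{u,T}^q=\int\rho_T(x_T)F_{m/\zeta^2}\,w_{u,T}^q\,d\mathbb W$. Substituting Eq. 6 gives, for every real $\kappa$,

$$Z_T\mathbb Ew_{u,T}^q=\int\rho_T(x_T)^{1-\kappa}\rho_u(x_u)^\kappa\exp\Big(c_1S-\tfrac{\zeta^2}2(c_2L+c_3I)-\tfrac{q-\kappa}2\mathcal V\Big)d\mathbb W. \tag{9}$$

**Step 2 (split between the two directions).** Let $c=\max(|c_1|,|c_2|)$. Then $c^2\le c_3$, by Eq. 7 and $\kappa\in(0,1)$. Since $|c_2+c_1|+|c_2-c_1|=2c$, we can choose $\varepsilon\in[0,1]$ and $a,b\in\{-c,c\}$ with

$$\varepsilon a=\frac{c_2+c_1}2,\qquad(1-\varepsilon)b=\frac{c_2-c_1}2 .$$

With this choice,

$$F_a^\varepsilon G_b^{1-\varepsilon}=\exp\Big(c_1S-\tfrac{\zeta^2}2(c_2L+c^2I)\Big).$$

This dominates the exponential in Eq. 9, because $I,\mathcal V\ge0$ and $q>\kappa$.

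**Step 3 (Hölder).** Apply Hölder's inequality to $\rho_T(x_T)^{1-\kappa}F_a^\varepsilon$ and $\rho_u(x_u)^\kappa G_b^{1-\varepsilon}$. By Lemma 3.1, $F_a$ integrates to one given $x_T$, and $G_b$ integrates to one given $x_u$. This gives Eq. 8.

**Step 4 (the case $\zeta=0$).** Now $S=\lambda I/2$, and Eq. 6 gives, for every real $\kappa$,

$$Z_T\mathbb Ew_{u,T}^q=\int\rho_T(x_T)^{1-\kappa}\rho_u(x_u)^\kappa\exp\Big(\tfrac{\kappa-q(1-\lambda)}2L-\tfrac{q-\kappa}2\mathcal V\Big)dx_T. \tag{10}$$

Eq. 7 says that $1-\varepsilon:=(\kappa-q(1-\lambda))/\lambda$ lies in $[0,1]$. The exponential is at most the $(1-\varepsilon)$th power of the Jacobian $e^{\lambda L/2}$. Hölder's inequality and a change of variables give Eq. 8. ∎

**Theorem 6.2 (Time-uniform moments).** (Under RC 5.1.) If $1<q<q^*(B,\zeta)$, then for every $T_0<\infty$,

$$\sup_{0<u<T<T_0}\mathbb E\,\bar w_{u,T}^q<\infty .$$

If RC 5.2 also holds, the same is true with $T_0=\infty$.

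*Proof.* We first find $\kappa\in(0,1)$ satisfying Eq. 7 when $B\neq1$.

**Case $B<1$.** Take

$$\kappa=\frac{\lambda+\zeta^2+q(1-\lambda)}{1+\zeta^2}. \tag{11}$$

It lies in $(0,1)$ exactly when $1<q<q^*$. The left side of Eq. 7 equals

$$(\kappa\zeta^2-m)^2=m^2-\kappa\lambda\zeta^2-\zeta^4\kappa(1-\kappa),$$

so Eq. 7 holds.

**Case $B>1$.** For strong noise there is nothing to prove. Otherwise consider

$$\psi(\kappa)=\kappa-m+\sqrt{m^2-\kappa\lambda\zeta^2},\qquad 0\le\kappa\le1 .$$

The square root runs from $m$ to $|\lambda-\zeta^2|/2$, and $\psi(0)=0$.

- For weak noise, $\psi(1)=1-\zeta^2=q^*(1-\lambda)$.
- For intermediate noise, $|\lambda-\zeta^2|\le\lambda\zeta^2\le2m$, so the square root takes the value $\lambda\zeta^2/2$. At that point $\psi=(m-\lambda\zeta^2/2)^2/(\lambda\zeta^2)=q^*(1-\lambda)$.

In both cases continuity gives $\kappa\in(0,1)$ with $\psi(\kappa)=q(1-\lambda)$. This is Eq. 7 with equality.

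**Conclusion.** Prop. 6.1 and Lemma 5.3 now bound $\mathbb Ew^q_{u,T}$ uniformly on $u<T<T_0$. For $B=1$ the same bound follows from $w_{u,T}\le1$. Lemma 5.3 also bounds the factor $Z_T/Z_u$.

Under RC 5.2, Lemma 5.4 covers the remaining pairs $(u,T)$. Its first claim handles $u\ge1$, and its second claim with $U=1$ handles $u<1<T$. ∎

The version with finite $T_0$ includes Gaussian mixtures. The theorem also yields a particle count that is independent of the stopping level.

**Corollary 6.3 (Importance sampling).** (Under RC 5.1, 5.2.) Let $1<q\le2$ with $q<q^*$, and let $|f|\le1$. The self-normalized estimate $\hat f_N$ from $N$ independent particles satisfies

$$\mathbb E\Big|\hat f_N-\int f\,p^{\rm PoE}\Big|\le CN^{1/q-1}+\big\|\rho_u/Z_u-p^{\rm PoE}\big\|_{L^1}.$$

The constant $C$ does not depend on $N,u,T$ or $f$, and the last term tends to $0$ with $u$.

*Proof.* Put $\bar f=\int f\rho_u/Z_u$. Let $A_N$ and $A'_N$ be the sample means of the centered variables $\bar w(f-\bar f)$ and $\bar w-1$. Then $|\hat f_N-\bar f|\le|A_N|+2|A'_N|$.

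For independent centered variables and $1\le q\le2$, one has $\mathbb E|\sum X_i|^q\le2\sum\mathbb E|X_i|^q$ [16]. Apply this to both means, and use Thm. 6.2 and Lemma 5.3. ∎

### 6.2 Result 2: $q>q^*$ $\implies$ blow-up for some experts

**Theorem 6.4 (Sharpness).** Let $q>q^*(B,\zeta)$. There are a dimension $d$ and a bounded open set $\Omega\subset\mathbb R^d$ such that, if every expert is uniform on $\Omega$,

$$\limsup_{u\to0}\mathbb E\,\bar w_{u,T}^q=\infty\qquad\text{for every }T>0 .$$

If $B<1$ or $\zeta=0$, one can take $d=1$.

*Proof.* Call the common expert $p$, so that $\rho_r=p_r^B$ and $\mathcal V=0$. By Lemmas 5.3 and 5.4, it suffices to prove that $\limsup_{u\to0}\mathbb Ew^q_{u,T}=\infty$ for one value of $T$.

**Case $B<1$.** Take $\Omega=(-2,-1)\cup(1,2)$ and $T=1/2$. Define $\kappa$ by Eq. 11, so that now $\kappa<0$.

For $\zeta>0$ we have $c_2=-c_1$ and $c_3<c_1^2$, so the exponential in Eq. 9 is at least $G_{-c_1}$. For $\zeta=0$, the exponential in Eq. 10 is the Jacobian. In both cases,

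$$Z_T\mathbb Ew_{u,T}^q\ge\int\rho_u(x)^\kappa\,\tilde{\mathbb E}_x\big[\rho_T(x_T)^{1-\kappa}\big]dx,$$

where $\tilde{\mathbb E}_x$ refers to the upward process with drift $(\kappa\zeta^2-m)s_r$ and noise $\zeta$.

Writing $\varphi_r$ for the $\mathcal N(0,r)$ density,

$$2p_r'(x)=\varphi_r(x-1)-\varphi_r(x-2)+\varphi_r(x+2)-\varphi_r(x+1).$$

For $x\in[\frac14,\frac12]$ and $r\le\frac12$, this is at least $\varphi_r(\frac34)-2\varphi_r(\frac54)>0$. Since $\kappa\zeta^2-m<0$, the drift points towards $0$ on $\frac14\le|x|\le\frac12$.

A path started in $[-\frac14,\frac14]$ therefore stays in $[-\frac12,\frac12]$ whenever the oscillation of $\zeta W$ is below $\frac14$. The probability of this event is bounded below independently of $u$. On $[-\frac14,\frac14]$ we have $p_u\le e^{-9/(32u)}$. Hence, for some $c>0$,

$$\mathbb Ew_{u,T}^q\ge c\,e^{9B|\kappa|/(32u)}\to\infty .$$

**Case $B>1$, $\zeta=0$.** Take $\Omega=(0,1)$. By Eq. 6, $w_{u,T}=(p_u(x_u)/p_T(x_T))^{B-1}$. The particle follows the probability-flow ODE of $p$, which preserves quantiles in one dimension. So $x_u$ converges to a point of $(0,1)$, and $p_u(x_u)\to1$. For $q\ge B/(B-1)$, Fatou's lemma gives

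$$\liminf_{u\to0}Z_T\mathbb Ew^q_{u,T}\ge\int_{\mathbb R}p_T^{\,B-q(B-1)}=\infty .$$

**Case $B>1$, $\zeta>0$.** Here $\Omega$ is a union of small cylinders attached to a branching random walk in high dimension. The proof is given in Appendix A. ∎

**Remark 6.5 (The variance).** A time-uniform variance bound is guaranteed when $q^*>2$ and can fail when $q^*<2$. Solving $q^*>2$ in Eq. 2 gives the following conditions.

| Exponent sum | Condition for $q^*>2$ |
|---|---|
| $B\le1$ | $\zeta^2>1/B-2$ |
| $1<B\le\sqrt2$ | $\zeta^2<(3-2\sqrt2)/(B-1)$ |
| $\sqrt2\le B<2$ | $\zeta^2<2/B-1$ |
| $B\ge2$ | never |

### 6.3 Result 3: A pause $\implies$ pathwise bounded weights

In the example with $B>1$ and $\zeta=0$, the moments diverge because the particles start out too concentrated. We correct this by holding them still while the noise level drops by slightly more than a factor $B$.

Fix $\delta\in(0,1]$ and set

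$$\epsilon=\frac{\delta}{3d},\qquad U_0=\frac{18\,dR^2}{\delta^2},\qquad U_1=B(1+\epsilon)^2U_0 .$$

Run Eq. 3 with the schedule

$$(\lambda,\zeta)=\begin{cases}(1/B,\ \text{any constant}),& r>U_1,\\ (0,\ 0),& U_0<r\le U_1,\\ (1/B,\ 0),& r\le U_0.\end{cases}\tag{12}$$

By Lemma 3.2, applied to each stage, the weighted particles still follow the PoIE trajectory.

**Theorem 6.6 (Bounded weights).** (Under RC 5.1, 5.2.) Let $B>1$. Under the schedule in Eq. 12, one constant bounds $\bar w_{u,T}$ on every path, for all $T>U_1$ and all $u\in(0,T)$. For $u\le U_0$,

$$\bar w_{u,T}\le e^\delta\,\frac{M^{B-1}}{Z_u}.$$

Consequently, $\limsup_{u\to0}\operatorname{Var}\bar w_{u,T}\le e^\delta M^{B-1}/Z_0-1$.

*Proof.* **Step 1 (the first two stages).** By Lemma 5.4, the normalized weight during the first stage is at most $e^{c_R/U_1}\le e^{R^2/U_0}$.

During the pause, the particle rests at some point $x$ and $h^0_r=-\partial_r\ell_r$. By level $r$ the weight has been multiplied by $\rho_r(x)/\rho_{U_1}(x)$. Comparing Gaussian kernels bounds this ratio by $(U_1/U_0)^{Bd/2}$. Together with Lemma 5.3, this settles $u\ge U_0$.

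**Step 2 (the last stage).** Eq. 6 with $S=\lambda I/2$ gives

$$w_{u,U_0}=\Big(\frac{\rho_u(x_u)}{\rho_{U_0}(x)}\Big)^{1-1/B}e^{-\mathcal V/(2B)}. \tag{13}$$

Multiplying the three stages and using $\rho_u\le M^B$,

$$\bar w_{u,T}\le e^{R^2/U_0}\cdot\frac{\rho_{U_0}(x)^{1/B}}{\rho_{U_1}(x)/Z_{U_1}}\cdot\frac{M^{B-1}}{Z_u}. \tag{14}$$

**Step 3 (compare the tails).** Put $k=1+\epsilon$. For $|\xi|\le R$,

$$|x|^2/k-R^2/\epsilon\le|x-\xi|^2\le k|x|^2+2R^2/\epsilon .$$

Integrating over each expert and taking the geometric mean,

$$e^{-k|x|^2/(2r)-R^2/(\epsilon r)}\le(2\pi r)^{d/2}\rho_r(x)^{1/B}\le e^{-|x|^2/(2kr)+R^2/(2\epsilon r)} .$$

Apply the lower bound to $\rho_{U_1}(x)$ and the upper bound to $Z_{U_1}$. Since $U_1=Bk^2U_0$,

$$\frac{\rho_{U_1}(x)}{Z_{U_1}}\ge(2\pi k^3U_0)^{-d/2}\exp\Big(-\frac{|x|^2}{2kU_0}-\frac{3R^2}{2\epsilon U_0}\Big).$$

The middle factor of Eq. 14 is therefore at most $k^{3d/2}e^{2R^2/(\epsilon U_0)}$. The first two factors together are at most

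$$\exp\Big(\frac{3d\epsilon}2+\frac{3R^2}{\epsilon U_0}\Big)=e^\delta .$$

Finally, $Z_u$ is bounded below and tends to $Z_0$ by Lemma 5.3. The variance bound follows from $\mathbb E\bar w^2\le\sup\bar w$. ∎

If all experts are uniform on one set, then $Z_0=M^{B-1}$. On every example of Thm. 6.4 with $B>1$, the schedule thus has limiting variance at most $e^\delta-1$, which can be made arbitrarily small.

**Remark 6.7 (The case $B\le1$).** No pause is needed here. By Eq. 5, $h^1_r\le0$. Using $\lambda=1/B$ above a level $U$ and $\lambda=1$ below it gives $\bar w_{u,T}\le e^{c_R/U}Z_U/Z_u$ for $u<U$. The use of $\lambda=1$ for $B\le1$, and the idea of switching to it, already appear in [1].

## 7 Related works and scope

**Products of diffusion models.** Feynman–Kac correctors for the PoIE trajectory were introduced by Skreta et al. [3] and enlarged by He et al. [4]. DriftLite [5] reduces weight variance by fitting a control drift during sampling. Mattar and Freedman [8] derive correctors for general functions of the experts. The closest work is [1], from which we take the family in Eq. 3, the decomposition in Eq. 5, the choice $\lambda=1/B$, and the estimate behind Lemma 5.4.

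**Bounds on accumulated weights.** Guo, Tao and Chen [6] bound the weights of annealed Langevin dynamics using forward and backward Girsanov formulas, and [1] extends their argument to general drifts. Those results assume that an auxiliary transport field has finite action or, for the variance, a finite exponential moment. Prop. 6.1 needs no such field. Strasman et al. [7] analyse particle errors in guided diffusion on a finite grid, taking bounded potentials as a hypothesis.

**Techniques.** Expressing one path integral through martingales in both time directions goes back to Lyons and Zheng [11]. For $K=1$, Eq. 13 is the probability-flow likelihood formula [15], whose link with $\lambda=1/B$ is noted in [1]. Thm. 6.6 adds the pause that makes this weight bounded. Appendix A uses a distinguished line of descent, as in [13], and fractional moments of sums over a tree, as in [14].

## 8 Discussion

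### 8.1 Summary of contributions

For linear models with positive exponents and bounded densities, the divergent estimate $e^{c/u}$ obtained from [1] is replaced by time-uniform bounds. For the sampler selected in [1], Eq. 2 is the exact threshold for universal moment bounds. For $B>1$, the schedule in Eq. 12 gives a pathwise bound.

The decrease of $q^*$ with $\zeta$ for $B>1$ is compatible with the infinite-Langevin limit in [1, 6]. That limit fixes the experts and concerns convergence in $L^1$. Our threshold fixes $\zeta$ and concerns higher moments for the worst experts.

### 8.2 Limitations of the results

We do not settle the endpoint $q=q^*$ in general. For $B>1$ and $\zeta>0$, the counterexample uses a large dimension, so the threshold in a fixed dimension may be higher. The constants can be exponential in $d$. The last stage of Eq. 12 is deterministic and requires evaluating score divergences. Resampling, discretization and score error are not analysed; the last of these can dominate in practice [9].

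## Appendix A Proof of Theorem 6.4 for $B>1$ and $\zeta>0$

**Overview.** We build a random set $\Omega$ around a binary tree and let an upward test path follow one branch. In high dimension, the posterior seen from this path is concentrated near the branch at every noise level. The weight then grows at almost the rate $(B-1)d/(2r)$ produced by a point mass. For $q>q^*$, this gain exceeds the entropy cost of starting near a branch and following it.

### A.1 Setting

**Parameters.** Put

$$\mathcal C(\nu)=\frac{(1+\zeta^2-B\zeta^2\nu)^2}{4\zeta^2\nu}.$$

For weak, intermediate and strong noise respectively, choose

$$\nu=\frac{1-\zeta^2}{B\zeta^2}\ge1,\qquad\nu=1,\qquad\nu=\frac{1+\zeta^2}{B\zeta^2}\le1 .$$

The quantity $1-\min(1,1/\nu)+\mathcal C(\nu)$ then equals $1-B\zeta^2$, $(1-(B-1)\zeta^2)^2/(4\zeta^2)$ and $0$ respectively. In each case this is $(q^*-1)(B-1)$. We can therefore fix $0<\gamma<\theta<\min(1,1/\nu)$ with

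$$g:=(q-1)(B-1)-(1-\gamma)-\mathcal C(\nu)>0. \tag{15}$$

Define $\omega>-\frac12$ by $(1+2\omega)\nu=1+\zeta^2$.

Let $d=n+1$ with $n$ large, and write $x=(x',x'')\in\mathbb R^n\times\mathbb R$. Constants $C$, $c$ and those in $O(\cdot)$ do not depend on $n$, whereas $C_n$ may. No constant depends on the noise level or on the depth $J$ introduced below.

**The random set.** Let $u_j=2^{-2j/(\gamma n)}$, so that $2^j=u_j^{-\gamma n/2}$. Assign positions $z_v\in\mathbb R^n$ to the nodes of the infinite binary tree. The root is at $0$. Each edge from generation $j$ to generation $j+1$ carries an independent $\mathcal N(0,(u_j-u_{j+1})I)$ increment. For $v$ in generation $j$, put

$$\Omega_v=\Big\{|\xi'-z_v|^2<\frac{u_j}{2n},\ \ \sqrt{u_j}<\xi''<2\sqrt{u_j}\Big\},\qquad\Omega=\bigcup_v\Omega_v .$$

Then $|\Omega_v|=b_nu_j^{d/2}$ with $|\log b_n|=O(n\log n)$. Since $\gamma<1$, we have $|\Omega|\le C_n$.

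By Borel–Cantelli, almost surely all increments into generation $j$ have length at most $j\sqrt{u_{j-1}}$ once $j$ is large. So $\Omega$ is almost surely a bounded open set.

Rescaling a density changes neither the dynamics nor the weights, so we work with $p=\mathbf 1_\Omega$. Then $\rho_u=p_u^B\le p_u$ and $Z_u\le C_n$.

**The test path.** Fix $J\ge1$ and choose a node of generation $J$ uniformly, independently of the positions. Call its ancestral line the *spine*. Interpolating its positions by independent Brownian bridges gives a curve $z(r)$, $r\in[u_J,1]$, with standard Brownian increments. The point $z(u_i)$ is the position of the ancestor in generation $i$.

Put $\hat z(r)=(z(r),0)$. With fresh independent noise, define

$$x_{u_J}\sim\mathcal N\big(\hat z(u_J),\nu u_JI\big),\qquad dx_r=-\frac\omega r\,y_r\,dr+\zeta\,dW_r,\qquad y_r=x_r-\hat z(r).$$

Write $\mathbf E$ and $\mathbf P$ for the joint law of the tree, the spine and this path.

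The variance of each coordinate of $y_r'$ solves $\dot v=-2\omega v/r+1+\zeta^2$. Hence $y_r'\sim\mathcal N(0,\nu rI)$. The same equation without the term $1$ shows that $x_r''$ is a centered Gaussian of variance at most $\nu r$.

Suppose $u$ and $\alpha u$ lie in $[u_J,1]$. For $\alpha\ge1$, the increment $z(u)-z(\alpha u)$ is independent of $y_u'$. For $\alpha<1$, variation of constants shows that their covariance per coordinate is $-u\int_\alpha^1t^\omega dt$. Therefore

$$x_u'-z(\alpha u)\sim\mathcal N\big(0,u\Sigma(\alpha)I\big),\qquad\Sigma(\alpha)=\begin{cases}\nu+\alpha-1,&\alpha\ge1,\\ \nu+\int_\alpha^1(1-2t^\omega)\,dt,&\alpha\le1.\end{cases}\tag{16}$$

### A.2 A deterministic gap

For $X\ge0$, let

$$\Gamma(X)=\min_{t\ge0}\Big\{\log(1+\theta t)+\frac{\theta X}{1+\theta t}\Big\}=\begin{cases}\theta X,&\theta X\le1,\\ 1+\log(\theta X),&\theta X\ge1.\end{cases}$$

Since $\Gamma'(X)=\min(\theta,1/X)$, the function $\Gamma$ is increasing and $\Gamma(e^{-t}X)\ge\Gamma(X)-t$ for $t\ge0$. Put

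$$\Lambda(\alpha)=\Gamma(\Sigma(\alpha))-\theta\nu-\theta\log\alpha .$$

**Lemma A.1.** For every $\delta>0$ there is $\eta>0$ with the following property. If $0<\alpha'\le\alpha$ and $D:=|\log\alpha|+\log(\alpha/\alpha')\ge\delta$, then

$$\Lambda(\alpha)+(\theta-\gamma)\log(\alpha/\alpha')\ge4\eta(1+D).$$

*Proof.* We have $\Lambda(1)=0$, and $\Lambda$ is positive elsewhere:

- For $\alpha>1$, $\Lambda'(\alpha)=\min(\theta,1/\Sigma(\alpha))-\theta/\alpha>0$, because $\theta(\nu+\alpha-1)<\alpha$.
- For $\alpha<1$ with $\theta\Sigma(\alpha)\le1$, $\Lambda(\alpha)=\theta\int_\alpha^1(1+t^{-1}-2t^\omega)\,dt>0$, because $t^\omega<t^{-1/2}$.
- For $\alpha<1$ with $\theta\Sigma(\alpha)>1$, $\Lambda(\alpha)>1-\theta\nu>0$.

Moreover, $\Lambda(\alpha)\sim(1-\theta)\log\alpha$ as $\alpha\to\infty$, and $\Lambda(\alpha)\ge\theta|\log\alpha|-\theta\nu$ for $\alpha<1$. The left side of the claim is thus continuous and positive on $\{D\ge\delta\}$, and it grows at least linearly in $D$. Compactness gives $\eta$. ∎

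### A.3 The posterior concentrates near the spine

**Lemma A.2.** Given the tree, the spine and the test path, draw $\xi$ from the posterior density proportional to $\mathbf 1_\Omega(\xi)e^{-|x_u-\xi|^2/2u}$. There is a sequence $\varepsilon_n\to0$ such that, for all $J$ and all $u\in[u_J,1]$,

$$\mathbf E|\xi-\hat z(u)|^2\le\varepsilon_n\,nu .$$

*Proof.* Fix $\delta\in(0,1]$ and take $\eta$ from Lemma A.1. Constants in this proof may depend on $\delta$. Write

$$x=x_u,\qquad\alpha_i=u_i/u,\qquad X_i=\frac{|x'-z(u_i)|^2}{nu}\quad(i\le J).$$

By Eq. 16, $X_i$ has the law of $\Sigma(\alpha_i)\chi_n^2/n$.

A node has *type* $(i,j)$ if it lies in generation $j$ and its last ancestor on the spine, possibly itself, lies in generation $i\le J$. There are at most $2^{j-i}=(\alpha_i/\alpha_j)^{\gamma n/2}$ such nodes. Given the spine and $x$, each has position distributed as $\mathcal N(z(u_i),(u_i-u_j)I)$.

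Put $D_{ij}=|\log\alpha_i|+\log(\alpha_i/\alpha_j)$. Call the node *far* if $D_{ij}\ge\delta$, and *near* otherwise.

**Step 1 (kernel bounds).** For $\xi\in\Omega_v$ with $v$ in generation $j$, Young's inequality gives

$$\big(1-\tfrac1n\big)|x'-z_v|^2-x''^2\le|x-\xi|^2\le\big(1+\tfrac1n\big)|x'-z_v|^2+2x''^2+9u_j. \tag{17}$$

In the lower bound, the loss $n|\xi'-z_v|^2\le u_j/2$ is cancelled by $(x''-\xi'')^2\ge u_j/2-x''^2$.

Let $i_0$ be the largest index with $u_{i_0}\ge u$, so that $1\le\alpha_{i_0}\le1+O(1/n)$. For large $n$, the spine cylinder of that generation gives

$$\int_\Omega e^{-|x-\xi|^2/2u}d\xi\ge\underline N:=b_nu^{d/2}\exp\Big(-\frac{n+1}2X_{i_0}-\frac{x''^2}u-9\Big). \tag{18}$$

**Step 2 (a good event).** Let $\mathcal E$ be the event that

$$X_i\ge\Sigma(\alpha_i)e^{-\eta(1+|\log\alpha_i|)}\ \ \text{for all }i\le J,\qquad(n+1)X_{i_0}+3x''^2/u+18\le n(\nu+\eta).$$

It depends only on the spine and $x$.

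Chernoff's bound gives $\mathbf P(\chi_n^2/n\le e^{-t})\le e^{-n\phi(t)/2}$, where $\phi(t)=t-1+e^{-t}$. By convexity, $\phi(k\eta)\ge k\phi(\eta)$ for $k\ge1$. The numbers $n\log\alpha_i$ form an arithmetic progression whose spacing $2\log2/\gamma$ does not depend on $n$. Summing geometric series shows that the first requirement fails with probability at most $Ce^{-cn}$.

The second requirement fails with probability at most $Ce^{-cn}$ by the chi-square upper tail, since $\Sigma(\alpha_{i_0})=\nu+O(1/n)$. Thus $\mathbf P(\mathcal E^c)\le Ce^{-cn}$.

**Step 3 (far nodes).** Let $\pi_v$ be the posterior mass of $\Omega_v$, for $v$ of type $(i,j)$. On $\mathcal E$, Eqs. 17 and 18 give

$$\pi_v\le\alpha_j^{d/2}\exp\Big(\frac n2(\nu+\eta)-\Big(1-\frac1n\Big)\frac{|x'-z_v|^2}{2u}\Big).$$

Since $\pi_v\le1$, the inequality remains true when its right side is raised to the power $\theta n/(n-1)$, which is below $1$ for large $n$. With $t=\alpha_i-\alpha_j$, a Gaussian integral gives

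$$\mathbf E\big[e^{-\theta|x'-z_v|^2/2u}\,\big|\,\text{spine},x\big]=(1+\theta t)^{-n/2}e^{-\frac{n\theta X_i}{2(1+\theta t)}}\le e^{-n\Gamma(X_i)/2}.$$

On $\mathcal E$ we have $\Gamma(X_i)\ge\Gamma(\Sigma(\alpha_i))-\eta(1+D_{ij})$. Also $|\log\alpha_j|\le D_{ij}$. Summing over the nodes of type $(i,j)$,

$$\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_v\pi_v\Big]\le\exp\Big(-\frac n2\Big[\Lambda(\alpha_i)+(\theta-\gamma)\log\frac{\alpha_i}{\alpha_j}-2\eta(1+D_{ij})\Big]+O(1+D_{ij})\Big).$$

For far types and large $n$, Lemma A.1 bounds this by $e^{-n\eta(1+D_{ij})/2}$. The sums over $i$ and $j-i$ are geometric, with ratio $2^{-\eta/\gamma}$. So $\xi$ lies in a far cylinder with probability at most $Ce^{-cn}$.

**Step 4 (near nodes).** There are at most $Cne^{n/2}$ near nodes. For each, $z_v-z(u)$ is a centered Gaussian whose variance per coordinate is

$$u\big(|\alpha_i-1|+\alpha_i-\alpha_j\big)\le3\delta u .$$

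Since $\mathbf P(\chi_n^2>8n)\le e^{-n}$, all near nodes satisfy $|z_v-z(u)|^2\le24\delta nu$ outside an event of probability at most $Ce^{-cn}$. Their cylinders lie within $O(\sqrt u)$ of $(z_v,0)$. Combining this with Step 3, for large $n$,

$$\mathbf P\big(|\xi-\hat z(u)|^2>25\delta nu\big)\le Ce^{-cn}. \tag{19}$$

**Step 5 (the exceptional event).** By Eq. 18, the posterior mean of $e^{|x-\xi|^2/4u}$ is at most $(4\pi u)^{d/2}/\underline N$. The function $(1+\log t)^2$ is increasing and concave on $[1,\infty)$, so Jensen's inequality gives

$$\mathbf E|x-\xi|^4\le16u^2\,\mathbf E\Big(1+\log\frac{(4\pi u)^{d/2}}{\underline N}\Big)^2\le C(un\log n)^2 .$$

Also $\mathbf E|y_u|^4\le Cn^2u^2$. By Cauchy–Schwarz and Eq. 19,

$$\mathbf E|\xi-\hat z(u)|^2\le\big(25\delta+Ce^{-cn}\log n\big)\,nu .$$

This holds uniformly in $J$ and $u$, and $\delta$ was arbitrary. ∎

### A.4 Completion of the proof

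Put $u=u_J$ and $\Theta=\log(1/u)$. For a fixed tree, Lemma 3.2 gives

$$\mathcal M_J:=Z_1\,\mathbb E\,w_{u,1}^q=\int\rho_u(x)\,\mathbb E_x^\uparrow\big[w_{u,1}^{q-1}\big]\,dx .$$

**Step 1 (change of measure).** Given the tree, the starting point $x_u$ of the test path has density

$$\mu=2^{-J}\sum_{v\text{ in generation }J}\mathcal N\big((z_v,0),\nu uI\big).$$

Given also the spine, the drift of the test path differs from the drift under $\mathbb E^\uparrow$ by

$$e_r=-\frac\omega r\,y_r-\frac{\zeta^2-\lambda}2s_r(x_r).$$

Both drifts have linear growth. By Girsanov's theorem, the relative entropy of the test path with respect to the upward process from the same starting point is the conditional mean of $\frac1{2\zeta^2}\int|e_r|^2dr$.

We use Jensen's inequality in the form $\log\int e^f\,dP\ge\int\big(f-\log\frac{dQ}{dP}\big)dQ$, first for the starting point and then for the path. Averaging over the tree,

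$$\mathbf E\log\mathcal M_J\ge\mathbf E\Big[\log\rho_u(x_u)-\log\mu(x_u)+(q-1)\log w_{u,1}-\frac1{2\zeta^2}\int_u^1|e_r|^2dr\Big]. \tag{20}$$

**Step 2 (the starting point).** Eq. 18 gives $\mathbf E\log\rho_u(x_u)\ge-C_n$.

For a node of type $(i,J)$, the vector $x_u'-z_v$ is a centered Gaussian with variance $\nu u+2(u_i-u)$ per coordinate. With $\alpha_i=u_i/u$, integrating each component of $\mu$ gives

$$\mathbf E\,\mu(x_u)\le C_n2^{-J}u^{-d/2}\sum_{i\le J}\alpha_i^{\gamma n/2}(\nu+\alpha_i-1)^{-n/2}\le C_nu^{(\gamma n-d)/2}.$$

The sum is bounded independently of $J$ because $\gamma<1$. By Jensen's inequality,

$$-\mathbf E\log\mu(x_u)\ge-\frac{d-\gamma n}2\,\Theta-C_n .$$

**Step 3 (the weight).** By Eqs. 4 and 5,

$$h_r^{1/B}=\frac{B-1}2\Big(\frac dr-\frac{\operatorname{Tr}\operatorname{Cov}\xi}{r^2}\Big). \tag{21}$$

The trace of the covariance is at most the posterior mean of $|\xi-\hat z(r)|^2$. Lemma A.2 therefore gives

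$$\mathbf E\log w_{u,1}\ge\frac n2(B-1)(1-\varepsilon_n)\,\Theta .$$

**Step 4 (the cost of following the spine).** Let $\bar\xi_r$ be the posterior mean at $(r,x_r)$. By Eq. 4 and the definition of $\omega$,

$$-r\,e_r=\frac{1+\zeta^2-B\zeta^2\nu}{2\nu}\,y_r+\frac{B\zeta^2-1}2\big(\bar\xi_r-\hat z(r)\big).$$

We have $\mathbf E|y_r|^2\le(n+1)\nu r$ and, by Lemma A.2, $\mathbf E|\bar\xi_r-\hat z(r)|^2\le\varepsilon_nnr$. Hence

$$\frac1{2\zeta^2}\,\mathbf E\int_u^1|e_r|^2dr\le\frac n2\big(\mathcal C(\nu)+o(1)\big)\Theta,$$

where $o(1)\to0$ as $n\to\infty$, uniformly in $J$.

**Step 5 (select one tree).** Insert Steps 2–4 into Eq. 20 and use Eq. 15. For a sufficiently large $n$, now fixed,

$$\mathbf E\log\mathcal M_J\ge\frac{ng}4\log\frac1{u_J}-C_n\qquad\text{for all }J .$$

On the other hand, Eq. 21 gives $w_{u,1}\le u^{-(B-1)d/2}$ on every path, and $Z_u\le C_n$. So the variables $Y_J=\log\mathcal M_J/\log(1/u_J)$ are bounded above by one deterministic constant. The reverse Fatou lemma yields

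$$\mathbf E\limsup_JY_J\ge\limsup_J\mathbf EY_J\ge\frac{ng}4>0 .$$

With positive probability, then, $\Omega$ is bounded and $\limsup_JY_J>0$. For any such $\Omega$, the moment $\mathbb Ew_{u,1}^q$ grows at least like a positive power of $1/u$ along a sequence $u\to0$. This proves the remaining case of Thm. 6.4. ∎
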